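# Symmetric lattices of spiking neurons can be bistable over a range of inputs that their spectrum does not determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The renormalization group has recently been extended to stochastically spiking neurons with symmetric synapses. The resulting theory uses only the eigenvalues of the weight matrix. It describes spontaneously active ("*in vivo*") networks as Ising ferromagnets, whose high and low firing states coexist at a single baseline input. In this work we prove that neither feature extends to all homogeneous symmetric networks. In every dimension $d\ge2$ we construct two finite-range excitatory lattices of equivalent neurons that have exactly the same eigenvalues. The construction requires strong coupling, with one far stronger reciprocal synapse per neuron. Over an arbitrarily long interval of baselines, the first lattice fires forever at nearly the maximal rate or at nearly zero rate, depending on its preparation. The second always relaxes to nearly zero. Thus, in the worst case, the spectrum predicts the firing rate no better than a constant guess. We locate both ends of the bistable interval to leading order. Bistability survives any heterogeneity of the baselines within this interval, even in two dimensions, where random fields destroy coexistence in the Ising model. These results concern the phase diagram and do not determine critical exponents.

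---

A theory of collective neural activity must discard most of the details of a circuit, so it matters which details can safely be discarded. Brinkman [1] proposed an answer for stochastic spiking networks whose weight matrix is symmetric and has a homogeneous leading eigenvector. His renormalization group (RG) scheme replaces the firing rate nonlinearity by an effective one, computed from the eigenvalues of the weights. For *in vivo* networks, whose firing rates never vanish, it gives the Ising universality class. The effective nonlinearity also develops a linear segment, like the Ising free energy, so that high and low firing states coexist only along a line in the plane of coupling strength and baseline input.

Ref. [1] presents the neglect of eigenvectors as an approximation, and suggests the random field Ising model as a guide to networks with heterogeneous baselines. In two dimensions that model has no phase coexistence, however weak the randomness [2, 3]. This raises two questions. How accurate can a theory based on eigenvalues be made? And how much of the Ising phase diagram does a symmetric spiking network inherit?

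Away from equilibrium, coexistence need not be confined to a line. Toom's cellular automata are bistable on open sets of parameters [4, 5], as are related systems in continuous time [6]. Similar behavior has been observed in the quadratic contact process [7]. Lake and Ro studied rules that remove droplets by squeezing them [8], and bistability of such a rule under asynchronous updates was proved in Ref. [9]. Stahl, Lake and Khemani realized Toom-like dynamics in a purpose-built nonequilibrium Ising model [10]. In the spiking model there is no update rule to design. Each neuron sums its inputs linearly, every connection is reciprocal, and only the weights are free. Rigorous phase transitions in spiking lattices are known for models with an absorbing state [11], and small deterministic networks with equal spectra have been seen to differ in their dynamics [12]. We know of no earlier proof of coexistence over an interval of inputs in an infinite, finite-range spiking lattice with symmetric weights and positive firing rates.

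In this work we show that spiking noise alone can make such a lattice carry out one of Toom's rules. We define the networks in Sec. I and give their phase diagram in Sec. II. In Sec. III we construct two of them with the same spectrum and derive the limits on spectral theories. Sec. IV discusses what remains open. The proof of the main theorem is in the Appendices.

## I. Spiking network model

We use the *in vivo* model of Ref. [1]. We set the membrane time constant to one and absorb the soft threshold into the baselines $\mathcal E_i$:

$$
\frac{dV_i}{dt}=-(V_i-\mathcal E_i)+\sum_jJ_{ij}\dot n_j(t),\qquad \phi(V)=\frac1{1+e^{-V}}. \tag{1}
$$

Neuron $i$ spikes with conditional intensity $\phi(V_i)$, and its firing rate is $\nu_i(t)=\langle\phi(V_i(t))\rangle\in(0,1)$.

We realize the spikes by thinning [13]. Each neuron has an independent unit-rate Poisson process of *candidates* on the whole time axis. Each candidate carries an independent mark $U$, uniform on $[0,1]$. A candidate of $i$ at time $t>0$ is a spike if $U<\phi(V_i(t-))$, where

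$$
V_i=\mathcal E_i+\sum_jJ_{ij}X_j,\qquad X_j(t)=\sum_{\text{spikes }s\le t\text{ of }j}e^{-(t-s)} .
$$

A *preparation* is any choice of which candidates at times $t\le0$ are spikes. A set of neurons is *potentiated* if all of these candidates are spikes, and *suppressed* if none are. A *steady state* is a stationary law of the Markov process $X$.

Our networks place a *pair* of neurons, $(x,+)$ and $(x,-)$, at each $x\in\mathbb Z^d$, with $d\ge2$. The two neurons of a pair are *partners*, and $i'$ denotes the partner of $i$. The weights are

$$
J_{(x,+),(x+y,-)}=J_{(x+y,-),(x,+)}=b(y)\ge0,\qquad J_{ii}=-J, \tag{2}
$$

and all others vanish. The diagonal term is the soft reset of Ref. [1]. We require $b$ to be supported in $\{-2,\dots,2\}^d$, and partners to be very strongly coupled:

$$
K\le b(0)\le2K,\qquad e^{3J}\le\ln K\le e^{4J}. \tag{3}
$$

We consider two types of network.

- **Type A:** $b(e_1)=b(e_2)=J$, and $b(y)\le3J/5$ for every other $y\ne0$.
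- **Type B:** $b(y)\le3J/5$ for every $y\neq0$.

In type A, neuron $(x,\sigma)$ has two *principal inputs* of weight $J$. They lie in the pairs $x+\sigma e_1$ and $x+\sigma e_2$. Neurons of type B have no principal inputs. All other inputs from outside the pair are *minor*. A *layer* consists of the pairs with given $x_3,\dots,x_d$, so for $d=2$ there is one layer.

These weight matrices are symmetric, and their leading eigenvector is homogeneous. All neurons are equivalent under translations and the map $(x,\sigma)\mapsto(-x,-\sigma)$. The simplest type A network has $d=2$, $b(0)=K$, and no minor inputs. It is the nearest-neighbor honeycomb lattice with one of its three bond directions strengthened.

## II. Phase diagram

### A. Heuristic picture

A pair acts as a switch. One spike drives the partner to saturation, and the two neurons then keep each other firing. They stop only after an unusually long gap in their candidates. Up to powers of $\ln K$, this happens at rate $K^{-2}$, whatever the neighbors do.

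A silent pair is switched on through the exponential tail of $\phi$. A neuron with $p$ firing principal inputs spikes at a rate of about $e^{\mathcal E}\langle e^{JX}\rangle^p=e^{\mathcal E+pQ}$, where

$$
Q=g(J),\qquad g(s)=\int_0^s\frac{e^u-1}{u}\,du\sim\frac{e^s}{s}\quad(s\to\infty). \tag{4}
$$

The two switching rates balance at the baselines

$$
\mathcal E_p=-2\ln K-pQ,\qquad p=0,1,2. \tag{5}
$$

Between $\mathcal E_2$ and $\mathcal E_1$, a type A pair therefore tends to be on exactly when its north and east neighbors are both on, or its south and west neighbors are both on. Up to a change of coordinates, this is a rule introduced by Toom [4]. It squeezes silent droplets along one diagonal and firing droplets along the other.

### B. Rigorous result

Define the margin $M=e^{2J/3}$, which is negligible compared with $Q$.

**Theorem 1.** *Fix $d\ge2$ and $0<\delta<1/2$. There is $J_0$ such that the following hold for all $J\ge J_0$ and all networks satisfying Eqs. (2) and (3). The baselines are constant in time but may differ between neurons.*

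*(a) In type A, suppose every baseline lies in $[\mathcal E_2+M,\ \mathcal E_1-M]$. Then for all $t\ge0$, we have $\nu_i(t)\ge1-\delta$ in every potentiated layer and $\nu_i(t)\le\delta$ in every suppressed layer.*

*(b) In type A, if every baseline is at most $\mathcal E_2-M$, then $\limsup_{t\to\infty}\nu_i(t)\le\delta$. If every baseline is at least $\mathcal E_1+M$, then $\liminf_{t\to\infty}\nu_i(t)\ge1-\delta$. Both statements hold for every neuron and every preparation.*

*(c) In type B, the two statements of (b) hold with thresholds $\mathcal E_0-M$ and $\mathcal E_0+M$, respectively.*

Call a network *bistable* if it has a steady state with all rates at most $\delta$ and another with all rates at least $1-\delta$. Appendix A shows that the bounds in Theorem 1 pass to steady states, which gives the following.

**Corollary 2.** *Under the assumptions of Theorem 1, the uniform baselines at which a type A network is bistable include $[\mathcal E_2+M,\mathcal E_1-M]$ and lie within $[\mathcal E_2-M,\mathcal E_1+M]$. For type B they lie within $[\mathcal E_0-M,\mathcal E_0+M]$.*

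The bistable range of type A thus has width $(1+o(1))e^J/J$ as $J\to\infty$. That of type B has width at most $2e^{2J/3}$.

## III. Limits of the spectral theory

### A. Two lattices with the same eigenvalues

Write $\hat b=\sum_yb(y)z_1^{y_1}\cdots z_d^{y_d}$ with $z_a=e^{iq_a}$. By Fourier transformation, the eigenvalues of the weights (2) are $-J\pm|\hat b|$. Reflecting one factor of $\hat b$ leaves $|\hat b|$ unchanged, a device familiar from homometric sets [14]. With $\kappa=J/2K$, define

$$
\hat b_{\rm A}=K\prod_{a=1,2}(1+\kappa z_a)^2\prod_{a\ge3}(1+\kappa z_a),
$$

$$
\hat b_{\rm B}=K\prod_{a=1,2}(1+\kappa z_a)(1+\kappa z_a^{-1})\prod_{a\ge3}(1+\kappa z_a). \tag{6}
$$

**Corollary 3.** *Fix $d\ge2$ and $0<\delta<1/2$. Let $J$ be large enough, and let $e^{3J}\le\ln K\le e^{4J}$. The two networks (6) are connected and have spectral dimension $d$. On every torus they have the same eigenvalues, with multiplicity, and the same leading eigenvector. If both are potentiated and given a common baseline in $[\mathcal E_2+M,\mathcal E_1-M]$, then on the infinite lattice*

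$$
\nu^{\rm A}(t)\ge1-\delta\quad\text{and}\quad\nu^{\rm B}(t)\le\delta\qquad\text{for all large }t .
$$

*Proof.* Both $|1+\kappa z_a|^2$ and $|1+\kappa z_a^{-1}|^2$ equal $1+\kappa^2+2\kappa\cos q_a$. Hence $|\hat b_{\rm A}|=|\hat b_{\rm B}|$. This function has a unique, nondegenerate maximum at $q=0$, which gives spectral dimension $d$. Both networks are connected because $b(0)$ and all $b(e_a)$ are positive.

The first network has $b(0)=K$, $b(e_1)=b(e_2)=J$, and $b(e_a)=J/2$ for $a\ge3$. Its other weights are at most $J^2/K$, so it is of type A. The second has $b(0)=K(1+\kappa^2)^2$, and its other weights are at most $(1+\kappa^2)^2J/2$, so it is of type B. Since $\mathcal E_1<\mathcal E_0$, Theorem 1(a) and (c), applied with $\delta/2$, give the result. ∎

Consider any theory that predicts the late-time rate from the nonlinearity, baseline, preparation, eigenvalues and leading eigenvector. It makes the same prediction for both networks, so it errs by at least $1/2-\delta$ on one of them. As $\delta$ is arbitrary, its worst-case error is at least $1/2$. This bound is sharp, because the constant guess $\nu=1/2$ attains it.

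In particular, the bound applies at every order of the hierarchy of effective nonlinearities in Ref. [1], since that hierarchy depends on the weights only through their eigenvalues.

### B. Coexistence without a Maxwell construction

One might hope to repair the theory by letting the effective nonlinearity $\Phi$ depend on the eigenvectors. In Ref. [1], homogeneous steady states have rate $\Phi(\psi)$, where

$$
\mathcal E=\psi-\Lambda\Phi(\psi) \tag{7}
$$

and $\Lambda$ is the largest eigenvalue. The flow there has $1-\Lambda\Phi'\ge0$, with equality on the coexistence segment. This is the analogue of convexity of the free energy.

It makes the right side of Eq. (7) nondecreasing, so the equation has multiple solutions for at most countably many $\mathcal E$. By Corollary 2, no $\Phi$ with this property describes a type A network, however $\Phi$ is computed.

### C. Heterogeneous baselines and layered states

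Theorem 1(a) holds for every array of baselines within its interval. For example, they may be independent and uniform on any subinterval, and the honeycomb network is then bistable for every realization. In contrast, the two-dimensional Ising model with independent, uniformly distributed fields almost surely has a unique Gibbs state [3]. The analogy with the random field Ising model can therefore fail even on whether two phases exist.

For $d\ge3$, Theorem 1(a) also gives a different steady state for each pattern of high and low layers. The connected network A of Eq. (6) stores one bit per layer indefinitely, throughout the same interval of baselines.

## IV. Discussion

We have shown that symmetry, homogeneity and the full spectrum do not determine the phase diagram of an *in vivo* spiking network, and do not force its ordered phase to resemble that of the Ising model. The missing information is visible in Eq. (4). The spectrum fixes the sum of a neuron's weights and the sum of their squares, but not their higher power sums. A rarely firing neuron responds to $g(J)=\sum_{k\ge1}J^k/(k\cdot k!)$, which involves all powers.

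Our examples are extreme: $K$ is doubly exponential in $J$. They belong to the class of symmetric matrices for which the RG flow of Ref. [1] is derived, but they are not the equal-weight lattices simulated there. They show that a theorem supporting the spectral approach needs a further hypothesis, such as a bound on individual weights. Whether equal-weight lattices also have a bistable interval of nonzero width remains open. Our proof also does not cover unbounded disorder, such as Gaussian baselines.

Finally, we have not studied the point at which the bistable region closes. Ising exponents are often expected at such points even without detailed balance [15], which would agree with Ref. [1]. However, simulations of squeezing rules report different exponents [8]. The honeycomb network is a natural place to test whether symmetric spiking populations can do the same.

## Appendix A: Construction of the dynamics and basic estimates

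### Existence and steady states

A neuron is *near* $x$ if its position differs from $x$ by at most 2 in each coordinate. Consider sequences of $k$ candidates with decreasing times in an interval of length $t$, starting at a given pair, each near the previous one. Their expected number is at most $(2\cdot5^dt)^k/k!$. So almost surely:

**(F)** No infinite sequence of this kind exists in a bounded time interval.

Each spike decision therefore depends on finitely many earlier decisions. This defines the dynamics uniquely, and shows that at fixed $t$ it is the limit of the dynamics on large tori. Almost surely no two candidates are simultaneous and no comparison $U<\phi(V)$ is a tie. Hence the transition law is weakly continuous in the initial state, for the product topology.

Let $Z_j(t)=\sum_{s\le t}e^{-(t-s)}$, summed over all candidates of $j$. Then $X_j\le Z_j$ and $\langle Z_j\rangle=1$. The time averages of the law of $X$ are thus tight, and their limit points are steady states. These inherit the bounds of Theorem 1(a), because $\phi(V_i)$ is bounded and continuous.

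Conversely, any steady state extends, together with its candidates, to a stationary process on the whole time axis. Since $e^{-t}X_j(-t)\to0$ in probability, it arises from a preparation. So Theorem 1(b) and (c) apply to all steady states. Corollary 2 therefore follows from Theorem 1.

### Notation

From now on $J\to\infty$, and all asymptotic estimates are uniform in everything except $d$. Put $\ell=\ln K$. Equations (3) and (4) give

$$
J,\ \ln\ell,\ g(3J/5)=o(M),\qquad M,\ Q,\ g(3J)=o(\ell). \tag{A1}
$$

Let $Y_j(t)$ be the part of $Z_j(t)$ due to candidates in $(t-3\ell,t)$. For $\lambda\ge0$, the Laplace functional of the Poisson process [16] gives

$$
\langle Y_j\rangle\le1,\qquad\langle e^{\lambda Y_j}\rangle=e^{g(\lambda)-g(\lambda K^{-3})}. \tag{A2}
$$

We cut time into intervals $I_n=[nL,(n+1)L)$, with $L\in[K,K^3]$ chosen below. For $n\ge0$, the *block* $(x,n)$ is the pair $x$ during $I_n$. Write $W_n=[(n-1)L,(n+1)L]$.

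The block is *overloaded* if $Z_j(t)>K$ for some $j$ near $x$ and some $t\in[(n-2)L,(n+1)L]$. If it is not overloaded, then for $j$ near $x$ and $t\in W_n$,

$$
X_j(t-)\le Y_j(t)+K^{-2},\quad\text{and}\quad X_j(t-)\le K^{-2}\ \text{ if $j$ has no spike in }(t-3\ell,t). \tag{A3}
$$

Each lemma of Appendix B specifies a *failure* event for each block. This event has probability $o(1)$ and depends only on the marked candidates near $x$ during $[(n-2)L,(n+1)L]$. A block is *faulty* if it fails or is overloaded.

**Lemma 4.** *There is $\epsilon=o(1)$ such that, for every finite set $S$ of blocks in a layer, the probability that all of them are faulty is at most $\epsilon^{|S|}$.*

*Proof.* Choose $S'\subset S$ with $|S'|\ge|S|/100$ whose coordinates $(x_1,x_2,n)$ agree modulo $(5,5,4)$. Failures in $S'$ are independent.

An overloaded block has $Z_j(m)>K/e$ for some near neuron $j$ and some integer $m\in[(n-2)L,(n+1)L+1]$. Different blocks of $S'$ give different $(j,m)$. A sum of $k$ distinct variables $Z_j(m)$ is the sum over all candidates of a function $f$ with $0\le f<2$ and total integral $k$. Since $e^f-1\le4f$, its exponential moment is at most $e^{4k}$. By Markov's inequality, $k$ given blocks of $S'$ are all overloaded with probability at most $[2\cdot5^d(3L+2)e^{4-K/e}]^k$.

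Let $\epsilon_0=o(1)$ bound both this bracket and the failure probability. There are $2^{|S'|}$ ways to assign one of the two causes to each block of $S'$. In each, one cause accounts for at least half of the blocks. We may therefore take $\epsilon=(2\sqrt{\epsilon_0})^{1/100}$. ∎

## Appendix B: Reduction of a pair of neurons to a switch

In this Appendix $p\in\{0,1,2\}$ for type A, and $p=0$ for type B. The reset makes the dynamics non-monotone, so we argue directly from the candidates. The *trials* of block $(x,n)$ are $\lfloor L/10\ell\rfloor$ non-overlapping intervals $[a,a+10\ell]$ in $[(n-1)L,nL]$.

### Switching off

A pair is *quiet* at time $t$ if it has no spike in $(t-3\ell,t]$.

**Lemma 5.** *Suppose all baselines are at most $\mathcal E_p-M$, and let $L=K^2e^{M/2}$. Failure events can be chosen so that the following holds for every block $(x,n)$ that is not faulty, provided $n\ge1$ or the pair $x$ is suppressed. If $t\in I_n$ and each neuron of $x$ has at most $p$ principal inputs that spike during $((n-1)L-3\ell,\,t)$, then $x$ is quiet at $t$.*

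*Proof.* For a neuron $i$ of $x$, set

$$
G_i(u)=\max_P\sum_{j\in P}JY_j(u)+\sum_{j\text{ minor}}J_{ij}Y_j(u),
$$

where $P$ runs over sets of at most $p$ principal inputs of $i$. By Eqs. (A1) and (A2),

$$
\langle e^{G_i}\rangle\le4e^{pQ+5^dg(3J/5)}=e^{pQ+o(M)} .
$$

Call a candidate of $i$ at time $u$ *hot* if $U<\exp(\mathcal E_p-M+G_i(u)+11)$. The process $G_i$ is independent of the candidates of $i$. So the expected number of hot candidates of $x$ in $W_n$ is at most $4LK^{-2}e^{-M+o(M)}=o(1)$.

A trial *succeeds* if both neurons of $x$ have $Y(a+3\ell)\le4$ and have no candidate in $[a+3\ell,a+4\ell]$. Trials succeed independently, each with probability at least $(3/4)^2K^{-2}$. Since $LK^{-2}/\ell\to\infty$, some trial succeeds with probability $1-o(1)$. The block fails if $x$ has a hot candidate in $W_n$ or if no trial succeeds.

Suppose the block is not faulty. If $n\ge1$, take a successful trial and put $t_0=a+4\ell$, so that $t_0\le t-3\ell$. If $n=0$, put $t_0=0$. In either case both neurons have $X(t_0)\le5/K$, by Eq. (A3) or by suppression.

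Suppose the pair spikes in $(t_0,t]$, and let its first such spike be by neuron $i$ at time $u$. The partner contributes at most $2K\cdot5/K=10$ to $V_i(u-)$. The reset contributes at most zero. By Eq. (A3) and the hypothesis, the other inputs contribute at most $G_i(u)+1$. Since $\phi(V)\le e^V$, this candidate is hot, a contradiction. Hence there is no spike in $(t_0,t]$, and $x$ is quiet at $t$. ∎

### Switching on

Let $T=\ell-\ln(8\ell)$, so that $Ke^{-T}=8\ell$. A pair is *active* at time $t$ if it has a spike in $(t-T,t]$.

**Lemma 6.** *Suppose all baselines are at least $\mathcal E_p+M$, and let $L=K^2e^{-M/2}$. Failure events can be chosen so that, if $(x,n)$ is not faulty, then $x$ is active throughout $I_n$ in each of two cases:*

*(i) $n\ge1$, and some neuron of $x$ has $p$ principal inputs whose pairs are active throughout $I_{n-1}$;*

*(ii) $n=0$, and $x$ is potentiated.*

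*Proof.* We exclude three events of probability $o(1)$, and define failure to be their union. Note that $-3\ell\le\mathcal E_p+M-5J\le-\ell$.

*Step 1: partners relay spikes.* Call a candidate of $j$ at time $u$ *cold* if $U\ge\phi(3\ell)$ or $JY_j(u)>\ell$. The variable $Y_j(u)$ depends only on earlier candidates. By Eq. (A2) with $\lambda=3J$, cold candidates have intensity at most $K^{-3}(1+e^{g(3J)})=K^{-3+o(1)}$. Since $L\le K^2$, we may exclude the event that a neuron near $x$ has a cold candidate in $W_n$. Then, for $j$ near $x$:

**(R)** A candidate of $j$ at $u\in W_n$ is a spike if $j'$ has spiked in $[u-T,u)$.

Indeed, for $u>0$, Eq. (A3) gives $V_j(u-)\ge-3\ell+8\ell-2\ell=3\ell$. For $u\le0$ we use (R) only in potentiated pairs, where it is automatic.

*Step 2: activity persists.* A *gap pattern* is a collection of at most three open intervals with these properties:

- They have total length $2T$ and lie within a subinterval of $W_n$ of length $3T$.
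- Each is assigned to a neuron of $x$ that has no candidate in it.
- Intervals assigned to the same neuron are disjoint.

Rounding the endpoints inward to integers loses at most 6 in total length. A union bound shows that a gap pattern exists with probability $O(LT^6e^{-2T})=O(\ell^8e^{-M/2})=o(1)$. We exclude this event.

We claim that if $x$ is active throughout $[u-3T,u)$, and $[u-3T,u]\subset W_n$, then $x$ is active at $u$. Suppose not. Then some neuron $i$ of the pair spikes at $s=u-T$, and the pair has no spike in $(s,u]$. By (R), $i'$ has no candidate in $(s,u)$. There are two cases.

First, suppose some neuron $j$ of the pair has no spike in an interval $(v-T,v)\subset(s-2T,s)$. Let $y$ be the first spike of $j'$ in this interval, or $y=v$ if there is none. By (R), $j$ has no candidate in $(y,v)$. During $(v-T,y)$ the pair is active but does not spike, so its most recent spike stays less than $T$ in the past. By (R), the partner of the neuron that emitted that spike has no candidate in $(v-T,y)$. These two intervals and $(s,u)$ form a gap pattern.

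Otherwise, both neurons spike in every open interval of length $T$ within $(s-2T,s)$. By (R), every candidate of the pair in $(s-T,s)$ is then a spike. Let $s'\in(s-T,s)$ be the last spike of $i'$ before $s$. Then $i'$ has no candidate in $(s',u)$. By (R), $i$ has no candidate in $(s,s'+T)$. These two lengths sum to $2T$, so again there is a gap pattern. This proves the claim.

Periods of inactivity contain their left endpoints. So once $x$ has been active for a time $3T$ within $W_n$, it stays active to the end of $W_n$.

*Step 3: a successful trial ignites the pair.* A neuron is *dense* in a trial if it has a candidate in every open subinterval of length $T/2$. This has probability $1-o(1)$.

Suppose both neurons of a pair are dense and obey (R), and the pair spikes at some $s\in[a,a+6\ell]$. Repeated use of (R) gives a chain of spikes from $s$ to beyond $a+9\ell$. The chain alternates between the two neurons, with gaps shorter than $T/2$. Consequently:

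**(C)** For every $v\in[s+T/2,\ a+9\ell]$, both neurons have spiked in $(v-T,v)$. In that range the pair is active and all its candidates are spikes.

Fix a neuron $i$ of $x$ and a set $P$ of $p$ of its principal inputs. Let $u$ be the first candidate of $i$ after $a+5\ell$, and let $U$ be its mark. The trial *succeeds* for $(i,P)$ if:

1. all neurons of $x$, and of the pairs that meet $P$, are dense;
2. $u\le a+5\ell+1$ and $Y_i(a+5\ell)\le4$;
3. $U<\phi\big(\mathcal E_p+M-5J+J\sum_{j\in P}Y_j(u)\big)$.

In case (i), take $(i,P)$ from the hypothesis and suppose a trial succeeds. Each pair that meets $P$ is active at $a+T$, so it spikes in $(a,a+T]$. By (C), all its candidates in $(u-3\ell,u)$ are spikes. Hence $X_j(u-)\ge Y_j(u)$ for $j\in P$. Condition 2 and Eq. (A3) give $X_i(u-)\le5$. All remaining inputs are nonnegative, so condition 3 makes $u$ a spike. In case (ii), $u$ is a spike by potentiation.

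In both cases (C) shows that $x$ is active on $[a+6\ell,a+9\ell]$. By Step 2 it is active throughout $I_n$.

*Step 4: some trial succeeds.* The parts of conditions 1 and 2 that concern neurons outside $P$ hold with probability at least $\frac34(1-e^{-1})-o(1)>\frac13$. Condition on the candidate times of those neurons. Since $\phi(v)\ge e^v/2$ for $v\le0$, the remaining requirements hold with probability at least

$$
\tfrac12e^{\mathcal E_p+M-5J}\prod_{j\in P}\Big\langle e^{JY_j(u)}\,\mathbf 1\{j\text{ dense},\ JY_j(u)\le\ell/2\}\Big\rangle .
$$

Weighting by $e^{JY_j(u)}/\langle e^{JY_j(u)}\rangle$ makes the candidates of $j$ a Poisson process with intensity $\exp(Je^{-(u-s)})$ for $s\in(u-3\ell,u)$, and intensity 1 elsewhere. This follows by comparing Laplace functionals.

The new intensity is at least 1, so $j$ is still dense with probability $1-o(1)$. The new mean of $JY_j(u)$ is at most $Je^J=o(\ell)$, so $JY_j(u)\le\ell/2$ with probability $1-o(1)$. By Eq. (A2), each factor in the product is therefore $(1-o(1))e^Q$.

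Each trial thus succeeds with probability at least $K^{-2}e^{M-O(J)}$, independently of the others. The expected number of successes is at least $e^{M/2-O(J)}$, which diverges. We may therefore exclude the event that, for one of the at most four choices of $(i,P)$, no trial succeeds. ∎

## Appendix C: Contour analysis of the network

### 1. Contours in concept

If a block is in the wrong state and is not faulty, Appendix B traces the error to two earlier errors on opposite sides of it. Following these errors backward produces a closed walk, and a fixed fraction of the points on the walk are distinct faults. Long walks are then too unlikely to occur.

This is Toom's Peierls argument [4], in the form of the Toom cycles of Swart, Szabó and Toninelli [17]. We include a proof because our errors can also spread within a single time step.

**Lemma 7.** *Let $B\subset\mathbb Z^2$ have one or two elements, and let $h$ be a linear form equal to 1 on $B$. Let $F$ and $D$ be random subsets of $\mathbb Z^2\times\mathbb Z$. Suppose that $\mathbb P(S\subset F)\le\epsilon^{|S|}$ for all finite $S$, where $\epsilon\le30^{-3}/2$. Suppose that, almost surely, each $z\in D\setminus F$ has two successors $z^\pm\in D$ with*

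$$
z^\pm-z\in(\pm B)\times\{0,-1\},
$$

*and that there is no infinite chain of successors. Then $\mathbb P(z\in D)\le4\epsilon$ for every $z$.*

*Proof.* A *rise* is a step in $B\times\{-1,0,1\}$. A *drop* is a step in $(-B-B)\times\{-1,0,1\}$. A *contour* is a walk of rises and drops from $z$ to $z$, with the following marking. The drops cut the walk into stretches, and each stretch has exactly one marked position, which lies in $D$.

If $z\in D$, start from the walk of length zero with $z$ marked. Repeat the following operations for as long as either applies.

- If two marks are at the same point, delete the part of the walk between them and merge them into one mark.
- Otherwise, if a marked point $w$ is not in $F$, replace it by $w,w^+,w^-,w$, and mark $w^+$ and $w^-$ instead of $w$. The new steps are a rise, a drop and a rise.

Both operations produce contours. By König's lemma, the longest chain of successors from any $w\in D$ has finite length $r(w)$. Both operations decrease the sum of $3^{r(w)}$ over the marks, so the procedure stops. At that point the marks are distinct elements of $F$.

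A contour with $k$ marks has $k-1$ drops. A rise increases $h$ by 1 and a drop decreases it by 2, so there are $2(k-1)$ rises. Each step has at most 15 possible values. Counting markings as well, there are at most $2\cdot30^{3(k-1)}$ such contours. Hence

$$
\mathbb P(z\in D)\le\sum_{k\ge1}2\cdot30^{3(k-1)}\epsilon^k\le4\epsilon.\qquad∎
$$

### 2. Contours in practice: proof of Theorem 1

We work in one layer and let $F$ be its set of faulty blocks. By Lemma 4, $F$ satisfies the hypothesis of Lemma 7 with $\epsilon=o(1)$. We first show that pairs are active or quiet with probability $1-o(1)$, and then convert this into firing rates.

*Part (a), potentiated layer.* Use Lemma 6 with $p=2$. Let $D$ consist of the blocks $(x,n)$ for which $x$ is not active throughout $I_n$. If $(x,n)\in D\setminus F$, then $n\ge1$. Moreover, for each sign $\sigma$, one of $(x+\sigma e_1,n-1)$ and $(x+\sigma e_2,n-1)$ is in $D$. Chains of successors end because $n$ decreases. Lemma 7 applies with $B=\{e_1,e_2\}$.

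*Part (a), suppressed layer.* Use Lemma 5 with $p=1$. Let $D$ consist of the blocks $z=(x,n)$ for which $x$ is not quiet at some time in $I_n$, and let $t(z)$ be the first such time. Either $t(z)=nL$, or $t(z)$ is a spike time of $x$.

If $z\in D\setminus F$, then both principal inputs of some neuron $(x,\sigma)$ spike during $((n-1)L-3\ell,t(z))$. These spikes occur at positive times, because the layer is suppressed. So each of the pairs $x+\sigma e_1$ and $x+\sigma e_2$ has a block in $D$, with time index $n-1$ or $n$, and with a strictly smaller value of $t$.

Take $B=\{e_1,-e_2\}$. Then $\sigma e_1\in\sigma B$ and $\sigma e_2\in-\sigma B$, so these two blocks serve as successors. Along an infinite chain of successors, $n$ would eventually be constant. The values of $t$ would then be decreasing spike times of neighboring pairs, contradicting (F). Lemma 7 applies again.

*Part (c), and low baselines in part (b).* For type B, use Lemmas 5 and 6 with $p=0$. For type A, use Lemma 5 with $p=2$. In these cases the conditions on the principal inputs always hold. So for $n\ge1$, every block that is not faulty is in the claimed state throughout $I_n$.

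*High baselines in part (b).* Use Lemma 6 with $p=1$, generating the marks as follows. Each candidate receives a variable $U'$, uniform on $[K^{-4},1]$. Independently, it is declared *free* with probability $K^{-4}$. A free candidate has $U$ uniform on $[0,K^{-4}]$, and any other has $U=U'$. Then $U$ is uniform on $[0,1]$ and $U\le U'$.

Define cold candidates and successful trials using $U'$. This at most doubles the intensity of cold candidates, and lowers the probability of success by at most $K^{-4}$. Lemmas 4 and 6 therefore remain valid, and $F$ is now independent of which candidates are free.

In each block with $n\ge1$ that is not faulty, select one successful trial. If its candidate $u$ is free, then $u$ is a spike whatever the neighbors do, because $\phi(V_i(u-))\ge\phi(-3\ell)>K^{-4}$. By (C) and Step 2 of Lemma 6, the pair is then active throughout $I_n$.

Call $(x_1,1),\dots,(x_n,n)$ an *open path* if none of its blocks is faulty and $x_{k+1}-x_k=\pm e_1$ for each $k$. Let $D$ consist of the blocks with $n\ge1$ at which no open path ends. If $(x,n)\in D\setminus F$, then $n\ge2$ and both $(x\pm e_1,n-1)$ are in $D$. By Lemma 7 with $B=\{e_1\}$, an open path ends at a given $(x,n)$ with probability at least $1-4\epsilon$.

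Choose such a path using only the candidate times and the variables $U'$. Its $n$ selected candidates are distinct, so at least one is free with conditional probability $1-(1-K^{-4})^n$. Lemma 6 then carries activity along the rest of the path. The probability that $x$ is active throughout $I_n$ therefore has lower limit at least $1-4\epsilon$ as $n\to\infty$.

*Firing rates.* In the cases where we showed that pairs are quiet, the baselines are at most $-2\ell$. If the pair of $i$ is quiet at $t$, then

$$
V_i(t)\le-2\ell+2K^{-2}Z_{i'}(t-3\ell)+J\sum_jZ_j(t),
$$

where $j$ runs over the principal and minor inputs of $i$. The random terms have mean $O(J)=o(\ell)$. So $V_i(t)\le-\ell$ with probability $1-o(1)$, and $\nu_i(t)=o(1)$.

In the cases where we showed that pairs are active, put $a=t-5\ell$. With probability $1-o(1)$, both neurons of the pair are dense on $[a,a+10\ell]$ and obey (R) there. Also with probability $1-o(1)$, the pair spikes in $(t-2T,t-T]$. This follows from activity at time $t-T$, or, in part (a) with $t<T$, from denseness and potentiation. By (C), the partner of $i$ has then spiked in $(t-T,t)$. Hence $V_i(t)\ge5\ell-JZ_i(t)$ with probability $1-o(1)$, and $\nu_i(t)=1-o(1)$.

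These estimates are uniform over all $t\ge0$ in part (a), and over all sufficiently large $t$ in parts (b) and (c). Taking $J_0$ large enough completes the proof. ∎
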